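# A Short Proof of Ye's Complexity Bound for the Markov Decision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Ye's complexity bound for the Markov decision problem (MDP) with $n$ states, $k$ actions per state and discount factor $0\le\theta<1$. Let $m=nk$. In the unit-cost model with exact real arithmetic, an optimal policy is found in $O(m\log\frac{2m}{1-\theta})$ interior-point iterations of potential-reduction type and $O(m^2n^2\log\frac{2m}{1-\theta})$ arithmetic operations. For $k=2$, this gives Ye's operation bound with a smaller iteration bound. One potential function shows both that the method stops and that it never eliminates an optimal action. The proof uses no central path, approximate solver or rank-one updating.

## 1 Introduction

The complexity of an algorithm depends on what is counted. As in Ye [17], we use the real-number model [2], in which each of the operations $+,-,\times,/,\le$ is exact and costs one unit. We make no claim about the bit size of intermediate numbers.

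The problems considered here are linear programs of the form

$$
\text{minimize }\ \mathbf c^T\mathbf x\quad\text{subject to}\quad A\mathbf x=\mathbf b,\quad \mathbf x\ge\mathbf 0, \tag{1}
$$

whose dual is to maximize $\mathbf b^T\mathbf y$ subject to $\mathbf c-A^T\mathbf y\ge\mathbf 0$. The usual running-time bounds for solving (1) exactly grow with the encoding length of the data, or with a condition measure of $A$. Ye [17] showed that the discounted MDP admits a bound depending only on the dimensions and on $\log\frac1{1-\theta}$. Our purpose is to prove that result by an elementary argument. From linear programming theory we need only the existence of an optimal basic solution and complementary slackness.

Throughout, $\mathbf e$ is an all-ones vector, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\mathcal N(A)$ is the null space of $A$. A subscript $J$ selects the entries or columns indexed by $J$.

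## 2 The Markov Decision Problem

Number the $m=nk$ actions $1,\dots,m$. The MDP is problem (1) with an arbitrary $\mathbf c\in\mathbb R^m$ and

$$
A=E-\theta P\in\mathbb R^{n\times m},\qquad \mathbf b=\mathbf e\in\mathbb R^n,\qquad 0\le\theta<1 .
$$

Here $E_{ij}=1$ if action $j$ belongs to state $i$, and $E_{ij}=0$ otherwise. The transition matrix satisfies $P\ge0$ and $\mathbf e^TP=\mathbf e^T$. A *policy* is a set containing exactly one action of each state. We put

$$
M=\frac{m}{1-\theta},\qquad L=\log(2M).
$$

The bounds to be compared are the following, with constant factors omitted.

| | Iterations, $k=2$ | Operations, $k=2$ | Operations, general $k$ |
|---|---|---|---|
| Ye [17] | $n^{1.5}L$ | $n^4L$ | $n^4k^4L$ |
| This paper | $nL$ | $n^4L$ | $n^4k^2L$ |

Ye counts predictor-corrector iterations, and we count potential-reduction iterations. Each kind is dominated by weighted least-squares computations with the matrix $A$. We prove the complexity bounds with a different algorithm and do not reanalyze his.

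Ye's proof computes a nearly central point, follows the central path until a variable can be eliminated, and then restores feasibility and centrality. It reaches the operation bound through Karmarkar's rank-one updates. The later analyses of the simplex and policy-iteration methods [18, 7, 11] are short, but their bounds grow at least linearly in $\frac1{1-\theta}$, so they do not imply his result.

The simplest derivation with logarithmic dependence that we know is that of Graur, Sidford and Tu [6]. They repeatedly evaluate a policy, shift the rewards, call an approximate MDP solver and discard actions. To obtain logarithmic dependence, they use a fast high-accuracy linear programming algorithm as the solver, so a complete proof includes the analysis of that algorithm. Kaul and Végh [9] note that logarithmic dependence also follows from the straight line complexity theory of [1]. The proof below has a single loop and calls no optimization routine.

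Its ingredients have a history:

- The bounds of Lemma 1 are classical and are used in [17]. Kitahara and Mizuno [10] and Chubanov [3] base algorithmic results on the range of the positive entries of basic or optimal solutions. In particular, [3] gives a strongly polynomial algorithm for a class of linear programs that includes the MDP with fixed discount.
- The scaling is Dikin's [5], and the estimate in Lemma 3 is of the kind introduced by Karmarkar [8]. The ratio test in Step 3 is a primal counterpart of the bound update of Todd and Burrell [13].
- Shrinking a simplex or a box that contains the solution is the idea of Yamnitsky and Levin [15] and of Chubanov [4].
- Eliminating columns during an interior-point method is Ye's build-down scheme [16], and fixing variables to remove the dependence on $\mathbf c$ goes back to Tardos [14].

What we have not found in earlier work is the combination used here, in which one potential is carried unchanged through all eliminations and has a starting value independent of $\mathbf c$.

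## 3 Properties of the Markov Decision Problem

For a policy $B$, order its actions by state, so that $A_B=I-\theta P_B$.

**Lemma 1** *The following statements hold.*

1. *For every policy $B$, the matrix $A_B$ is invertible and $A_B^{-1}\mathbf b\ge\mathbf e$. Thus $\mathbf x_B=A_B^{-1}\mathbf b$, extended by zeros, is feasible. We call $B$ optimal if this solution is optimal.*
2. *We have $\mathbf e^TA=(1-\theta)\mathbf e^T$, and every feasible $\mathbf x$ satisfies $\mathbf e^T\mathbf x=\frac n{1-\theta}\le M$.*
3. *An optimal policy exists.*

**Proof.** The powers of $P_B$ are column stochastic. Hence $A_B^{-1}=\sum_{r\ge0}\theta^rP_B^r\ge I$ entrywise, which proves the first statement. Adding the rows of $A$ proves the second.

The feasible set is therefore nonempty and bounded, so there is an optimal basic solution $\mathbf x$. It has at most $n$ positive entries. Since $E\mathbf x=\mathbf e+\theta P\mathbf x\ge\mathbf e$, it has a positive entry at every state. Its support is thus a policy. ∎

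For the analysis, fix an optimal policy $B^*$ and its solution $\mathbf x^*$. The algorithm does not know them. Since $x^*_j\ge1$ on $B^*$, every vector $\mathbf s>\mathbf 0$ satisfies

$$
s_j\le\mathbf s^T\mathbf x^*\qquad\text{for all } j\in B^*. \tag{2}
$$

So an action can be eliminated once $s_j$ exceeds an upper bound on $\mathbf s^T\mathbf x^*$. To make entries of $\mathbf s$ large while keeping $\mathbf s^T\mathbf x^*$ small, we decrease the logarithmic barrier potential

$$
\phi(\mathbf s)=\mathbf s^T\mathbf x^*-\sum_{j=1}^m\log s_j .
$$

## 4 A potential-reduction method for solving the MDP

### 4.1 The iteration

The method keeps a positive vector $\mathbf s\in\mathbb R^m$ and a set $J$ of remaining actions. Start with $\mathbf s=\mathbf e/M$ and $J=\{1,\dots,m\}$, and repeat the following steps.

1. Put $S=\operatorname{diag}(\mathbf s_J)$, $\bar A=A_JS^{-1}$ and $\bar{\mathbf c}=S^{-1}\mathbf c_J$. Let $\mathbf q$ be the orthogonal projection of $\mathbf e$ onto $\{\mathbf z:\bar A\mathbf z=\mathbf b\}$. Let $\mathbf h$ be the orthogonal projection of $\bar{\mathbf c}$ onto $\mathcal N(\bar A)$.
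2. If $\mathbf h=\mathbf 0$, stop and return any policy contained in $J$.
3. If $\mathbf q\ge\mathbf 0$, let $t=\min\{q_j/h_j:h_j>0\}$. Otherwise let $t=0$. Put $\mathbf p=\mathbf q-t\mathbf h$ and $\mathbf d=\mathbf e-\mathbf p$.
4. For every $j\in J$, multiply $s_j$ by $1+\dfrac{d_j}{2\|\mathbf d\|^2}$.
5. Remove from $J$ every $j$ with $s_j\ge4M^2$.

An eliminated entry $s_j$ keeps its last value and stays in the potential. Step 5 therefore does not change $\phi$.

### 4.2 Reducing the potential

In this subsection we consider one iteration, and assume that $\mathbf s>\mathbf 0$ and $B^*\subseteq J$ at its start. Then $\bar A$ has rank $n$, so Step 1 is well defined. Put $\mathbf z^*=S\mathbf x^*_J$.

**Lemma 2** *If $\mathbf h=\mathbf 0$, every policy contained in $J$ is optimal. Otherwise Step 3 is well defined, and*

$$
\|\mathbf d\|\ge1,\qquad \mathbf d^T(\mathbf z^*-\mathbf e)\le-\|\mathbf d\|^2 .
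$$

**Proof.** Call $\mathbf z$ feasible if $\bar A\mathbf z=\mathbf b$ and $\mathbf z\ge\mathbf 0$. The substitution $\mathbf z=S\mathbf x_J$ matches these vectors with the feasible solutions of (1) supported in $J$, and it preserves cost. Hence $\mathbf z^*$ minimizes $\bar{\mathbf c}^T\mathbf z$ over feasible $\mathbf z$.

Both $\mathbf e-\mathbf q$ and $\bar{\mathbf c}-\mathbf h$ are orthogonal to $\mathcal N(\bar A)$. So whenever $\bar A\mathbf z=\mathbf b$,

$$
(\mathbf e-\mathbf q)^T(\mathbf z^*-\mathbf z)=0,\qquad \mathbf h^T(\mathbf z^*-\mathbf z)=\bar{\mathbf c}^T(\mathbf z^*-\mathbf z). \tag{3}
$$

If $\mathbf h=\mathbf 0$, the second equation shows that every feasible $\mathbf z$ has the same cost as $\mathbf z^*$. This proves the first claim.

Suppose $\mathbf h\ne\mathbf 0$. By Lemma 1, $0=\mathbf e^T\bar A\mathbf h=(1-\theta)\sum_{j\in J}h_j/s_j$. Thus $\mathbf h$ has a positive entry, and $t\ge0$ is well defined.

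If $\mathbf q\ge\mathbf 0$, then $\mathbf p$ is feasible and has a zero entry. If not, then $t=0$ and $\mathbf p=\mathbf q$ has a negative entry. In both cases some $d_j\ge1$, so $\|\mathbf d\|\ge1$.

Since $\bar A\mathbf p=\mathbf b$ and $\mathbf d=(\mathbf e-\mathbf q)+t\mathbf h$, equations (3) give

$$
\mathbf d^T(\mathbf z^*-\mathbf p)=t\,\bar{\mathbf c}^T(\mathbf z^*-\mathbf p)\le0 .
$$

The inequality holds because either $\mathbf p$ is feasible or $t=0$. Substituting $\mathbf p=\mathbf e-\mathbf d$ completes the proof. ∎

**Lemma 3** *If $\mathbf h\neq\mathbf 0$, Step 4 multiplies each $s_j$, $j\in J$, by a factor in $[\frac12,\frac32]$, and it decreases $\phi$ by at least $\frac14$.*

**Proof.** Let $\mathbf u=\mathbf d/(2\|\mathbf d\|^2)$, so that the factors are $1+u_j$. Lemma 2 gives $\|\mathbf u\|\le\frac12$ and $\mathbf u^T(\mathbf z^*-\mathbf e)\le-\frac12$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, the change in $\phi$ is

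$$
\mathbf u^T\mathbf z^*-\sum_{j\in J}\log(1+u_j)\ \le\ \mathbf u^T(\mathbf z^*-\mathbf e)+\|\mathbf u\|^2\ \le\ -\frac12+\frac14 .\qquad∎
$$

*Remark.* The following observation explains why this is a dual interior-point method. Initially $\mathbf s=A^T\mathbf e/m$. Step 4 adds to $\mathbf s_J$ a positive multiple of $S\mathbf d$, which is $t\mathbf c_J$ plus a vector in the range of $A_J^T$. So at all times $\mathbf s_J=\tau\mathbf c_J-A_J^T\mathbf y>\mathbf 0$ for some $\mathbf y$ and some $\tau\ge0$. That is, $\mathbf s_J$ is an interior dual slack vector in homogeneous coordinates, and each step stays inside its Dikin ellipsoid of radius $\frac12$.

## 5 Complexity to Reach $\mathbf h=\mathbf 0$

One inequality now bounds the number of iterations and justifies every elimination.

**Lemma 4** *After any number $N\ge0$ of completed iterations, we have $\mathbf s>\mathbf 0$, $B^*\subseteq J$ and*

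$$
\mathbf s^T\mathbf x^*+\frac N4\ \le\ 1+3mL. \tag{4}
$$

**Proof.** We use induction on $N$. At the start, Lemma 1 gives $\mathbf s^T\mathbf x^*\le1$, so the claim holds for $N=0$. It also follows that initially $\phi\le1+m\log M$.

Let $N\ge1$. By the induction hypothesis, Lemma 3 applies to each of the first $N$ iterations. Hence $\mathbf s>\mathbf 0$ and

$$
\phi(\mathbf s)\le1+m\log M-\frac N4 .
$$

An entry of $\mathbf s$ is changed only while it is below $4M^2$, and then by a factor less than $2$. So all $m$ entries are below $8M^2$, and

$$
\mathbf s^T\mathbf x^*=\phi(\mathbf s)+\sum_{j=1}^m\log s_j\ \le\ 1+m\log(8M^3)-\frac N4 .
$$

This is (4), because $\log(8M^3)=3L$.

Finally, $1\le m\le M$ and $L=\log(2M)<M$, so (4) gives $\mathbf s^T\mathbf x^*<4M^2$. By (2), Step 5 removes no action of $B^*$. ∎

**Theorem 1** *For every MDP with $m$ actions in total and discount factor $0\le\theta<1$, the method stops after at most $4+12\,m\log\frac{2m}{1-\theta}$ completed iterations and returns an optimal policy.*

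**Proof.** Since $\mathbf s^T\mathbf x^*\ge0$, inequality (4) gives $N\le4+12mL$. When the method stops, $J$ contains the policy $B^*$, so there is a policy to return. By Lemma 2, every policy contained in $J$ is optimal. ∎

**Theorem 2** *For every MDP with $n$ states, $m$ actions in total and discount factor $0\le\theta<1$, optimal primal and dual solutions can be computed in $O(m^2n^2\log\frac{2m}{1-\theta})$ exact arithmetic operations.*

**Proof.** With the positive definite $n\times n$ matrix $H=\bar A\bar A^T$, the projections in Step 1 are

$$
\mathbf q=\mathbf e+\bar A^TH^{-1}(\mathbf b-\bar A\mathbf e),\qquad \mathbf h=\bar{\mathbf c}-\bar A^TH^{-1}\bar A\bar{\mathbf c}.
$$

Forming and inverting $H$ takes $O(mn^2)$ operations, and the rest of an iteration takes $O(mn)$. No square root or logarithm is evaluated. Theorem 1 bounds the number of iterations.

For the returned policy $B$, solve $A_B\mathbf x_B=\mathbf b$ and $A_B^T\mathbf y=\mathbf c_B$ in $O(n^3)$ operations. The first system gives an optimal primal solution with $\mathbf x_B>\mathbf 0$. By complementary slackness, every optimal dual solution satisfies the second system, so its unique solution $\mathbf y$ is dual optimal. ∎

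Substituting $m=nk$ gives the bounds of [17], with a smaller number of iterations and a smaller power of $k$.

**Corollary 1** *Let $n\ge2$ and $0\le\theta<1$. In exact real arithmetic, the MDP with $n$ states and $k$ actions per state is solved in*

$$
O\Big(nk\Big(\log\tfrac1{1-\theta}+\log n+\log k\Big)\Big)
$$

*interior-point iterations and*

$$
O\Big(n^4k^2\Big(\log\tfrac1{1-\theta}+\log n+\log k\Big)\Big)
$$

*arithmetic operations. For $k=2$, the operation count is $O(n^4(\log\frac1{1-\theta}+\log n))$. For fixed $\theta$, the method is strongly polynomial in the real-number model.*

If $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega\le3$, then a positive definite $n\times n$ matrix can be inverted within the same bound [12]. Forming $H$ in blocks then reduces the count in Theorem 2 to $O(m^2n^{\omega-1}L)$. Nothing above depends on this refinement.

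## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810 (2022).

[2] L. Blum, F. Cucker, M. Shub and S. Smale, Complexity and Real Computation (Springer, 1998).

[3] S. Chubanov, A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions, Optimization Online, preprint 4710 (2014).

[4] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, Mathematical Programming 153 (2015) 687–713.

[5] I. I. Dikin, Iterative solution of problems of linear and quadratic programming, Soviet Mathematics Doklady 8 (1967) 674–675.

[6] A. Graur, A. Sidford and T.-W. Tu, Randomization for faster exact optimization of discounted Markov decision processes, arXiv:2606.05110 (2026).

[7] T. D. Hansen, P. B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, Journal of the ACM 60 (2013), Article 1.

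[8] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[9] M. Kaul and L. A. Végh, Markov decision processes have exponential straight line complexity, arXiv:2612.34243 (2026).

[10] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, Mathematical Programming 137 (2013) 579–586.

[11] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, Mathematics of Operations Research 41 (2016) 758–774.

[12] V. Strassen, Gaussian elimination is not optimal, Numerische Mathematik 13 (1969) 354–356.

[13] M. J. Todd and B. P. Burrell, An extension of Karmarkar's algorithm for linear programming using dual variables, Algorithmica 1 (1986) 409–424.

[14] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34 (1986) 250–256.

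[15] B. Yamnitsky and L. A. Levin, An old linear programming algorithm runs in polynomial time, Proceedings of the 23rd Annual Symposium on Foundations of Computer Science, 1982, pp. 327–328.

[16] Y. Ye, A 'build-down' scheme for linear programming, Mathematical Programming 46 (1990) 61–72.

[17] Y. Ye, A new complexity result on solving the Markov decision problem, Mathematics of Operations Research 30 (2005) 733–749.

[18] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Mathematics of Operations Research 36 (2011) 593–603.
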